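# Limits of estimator-based tube initialization in model predictive control under dynamic uncertainties

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schwenkel, Köhler, Müller and Allgöwer shrink the tube of a robust model predictive control (MPC) scheme by restarting it from a state estimate. We determine how much any estimator can gain in this way on the part of the tube that depends on the planned input. We consider norm-bounded full uncertainty blocks described by the usual scaling integral quadratic constraints (IQCs), with zero initial error and no feedthrough from the uncertainty to the constrained output. For one block, measurements gain nothing: shifting the tube center by a stable filter of the planned input achieves the estimator's bound on this part, and does so along the whole prediction horizon. For any number of time-varying blocks, measurements gain at most a factor of two in radius, which is sharp already for two blocks. For time-varying blocks without disturbances, we also obtain a sharp trade-off between tube gain and estimator gain, and corresponding limits for the exact prediction errors. For $m$ time-invariant blocks without disturbances, the factor is at most $2\sqrt m$. For a repeated real parameter, no finite factor exists.

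## I. Introduction

Tube-based MPC can handle dynamic uncertainties that satisfy IQCs [2] by predicting a scalar error bound along with the nominal trajectory. This bound grows with the planned excitation of the uncertainty. In [1], it is restarted at each step from a robust state estimate, which replaces the weight $\mu$ on past signals by a smaller weight $\mu^{\mathrm o}$. We ask how far better sensors or better estimators can take this mechanism.

The obstacle is that a dynamic uncertainty can absorb energy and return it later. A measurement can reveal that energy has been absorbed, but the tube must still allow for its return. For norm-bounded full blocks, zero initial error, and no feedthrough from the uncertainty to the constrained output, we prove the following.

- **One block.** The weight $\mu^{\mathrm o}$ on the planned excitation can be achieved without an estimator, for multipliers of any order (Theorem 1). This improves the tube of [1], since the smaller weight now also applies to future inputs.
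- **Several time-varying blocks.** The estimator-free tube of [1] can be redesigned to have weight $4\mu^{\mathrm o}$, while its disturbance weight grows by at most $9/8$ (Theorem 2). Without disturbances, this gives a sharp lower bound on $\mu^{\mathrm o}$ (Corollary 1).
- **Exact errors.** For time-varying blocks without disturbances, the same factors, one and two, govern the true worst-case prediction errors (Theorem 3).

The estimator may be nonlinear and may know every signal in the loop.

*Related work.* IQC-based tubes were introduced in [3] and combined with initial state optimization in [4]. The closest work is [1], which adds the controller synthesis of [5] and a convex estimator design in the spirit of [6]. Other output-feedback schemes use online estimation bounds [7] or adaptive tubes [8], and IQC-based observer design is studied further in [9]. These works give achievable bounds. We are not aware of an earlier lower bound for restarted IQC tubes, or of a comparison with measurement-free prediction.

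Several of our tools are classical. Centering a set defined by a quadratic constraint underlies set-membership filtering [10], [11] and Parrott's theorem [12], and we combine it with Willems' required supply [13]. The running value of an IQC is treated as stored energy in [14]. Lemma 3 is a causal version of the repetition argument of [15], [16].

*Outline.* Section II states the setting. Sections III and IV treat one block and several blocks, and Section V treats exact prediction errors. Section VI covers implementation and sharpness. The theorems are proven in the Appendix.

*Notation.* The Euclidean norm is $|\cdot|$, and $[a;b]$ stacks vectors. For a signal $v$, let $\|v\|_t^2\triangleq\sum_{k=0}^{t-1}|v_k|^2$ and $\|v\|\triangleq\sup_t\|v\|_t$. Truncating $v$ at $t$ sets $v_k=0$ for $k\ge t$. A superscript $+$ marks a successor state.

## II. Problem Setup

Fix the feedback controller and the rate $\rho\in(0,1)$ in [1]. Applying the MPC input to the loop without uncertainty and disturbance gives known nominal signals. We call the nominal input $\tilde q$ of the uncertainty the *plan*. Let $\theta$ and $z$ be the deviations of the state and the constrained output from their nominal values. Unless stated otherwise, all signals are loop-transformed, i.e., multiplied by $\rho^{-t}$. Then

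$$
\begin{aligned}
\theta_{t+1}&=A\theta_t+B^pp_t+B^dd_t,\qquad \theta_0=0,\\
q_t&=\tilde q_t+C^q\theta_t+D^{qp}p_t+D^{qd}d_t,\\
z_t&=C^z\theta_t+D^{zd}d_t,
\end{aligned}\tag{1}
$$

where $p=\Delta(q)$ and $A$ is Schur stable. Let $w\triangleq[\tilde q;d]$, and let $G$ be the transfer matrix from $p$ to $q$.

Compared with [1], we require zero initial error and no feedthrough from $p$ to $z$. As in the matrix inequalities of [1], the plan is a free signal. Every plan is generated by some MPC input if the feedthrough from the control input to $q$ has full row rank.

The uncertainty $\Delta=\operatorname{diag}(\Delta_1,\dots,\Delta_m)$ has blocks $p^i=\Delta_i(q^i)$ of $\ell_2$-gain at most one. Its class $\boldsymbol\Delta$ is one of the following:

- $\boldsymbol\Delta_{\rm ti}$, with stable, finite-dimensional, linear time-invariant (LTI) blocks;
- $\boldsymbol\Delta_{\rm tv}$, with causal, linear time-varying blocks.

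We use the standard IQCs for these classes (cf. [17], [18]).

**Definition 1.** For each block, apply a stable filter $\phi^+=A_i\phi+B_ia$, $\phi_0=0$, to every scalar entry $a$ of $q^i$ and $p^i$. Let $\psi$ collect all states $\phi$, and let $s$ collect all vectors $[\phi;a]$. A block-diagonal pair $(M,X)$ is a *scaling* if it weights the copies for $q^i$ by some $(M^i,X^i)$ and those for $p^i$ by $(-M^i,-X^i)$, where

$$\ell_i(\phi,a)\triangleq[\phi;a]^\top M^i[\phi;a]+\phi^{+\top}X^i\phi^+-\phi^\top X^i\phi\ge0\quad\text{for all }\phi,a .$$

Factoring $\ell_i$ gives a column $H_i$ of stable scalar filters such that

$$S_t\triangleq\sum_{k=0}^{t-1}s_k^\top Ms_k+\psi_t^\top X\psi_t=\sum_{i=1}^m\big(\|H_iq^i\|_t^2-\|H_ip^i\|_t^2\big).\tag{2}$$

For $\boldsymbol\Delta_{\rm tv}$ we only admit *static* scalings, which have no filter state and $H_i=\sqrt{\lambda_i}$. In both classes, each summand on the right of (2) is nonnegative when $p^i=\Delta_i(q^i)$.

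Let $\chi\triangleq[\psi;\theta]$. The next assumption restates [1, Assumption 2].

**Assumption 1.** There are scalings $(M_1,X_1)$ and $(M_2,X_2)$, numbers $\gamma\ge\mu>0$, and $V(\chi)=\chi^\top P\chi$ with $P\succ\operatorname{diag}(X_1+X_2,0)$ such that, for all $(\chi,p,w)\ne0$,

$$V(\chi^+)-V(\chi)+s^\top Ms<\mu|w|^2,\tag{3a}$$

$$\tfrac\alpha\gamma|z|^2+\psi^\top X_1\psi+s^\top M_2s+\psi^{+\top}X_2\psi^+<V(\chi)+\beta|w|^2.\tag{3b}$$

Here $M=M_1+M_2$, $\alpha=\rho^2/(1-\rho^2)$, and $\beta=\alpha(\gamma-\mu)$.

The estimator-free tube of [1, Theorem 1] results from

$$\tfrac\alpha\gamma|z_t|^2\le\mu\|\tilde q\|_t^2+\mu\|d\|_t^2+\beta|w_t|^2\tag{4}$$

by inserting the peak bound $\gamma_d$ of the untransformed disturbance.

**Assumption 2.** There are $\mu^{\mathrm o}\in[0,\mu]$, $\beta^{\mathrm o}\ge0$, and an estimate $\underline\theta_t$ of $\theta_t$ such that, for all $t$, $w$, and $\Delta\in\boldsymbol\Delta$,

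$$V([\psi_t;\theta_t-\underline\theta_t])+\sum_{k=0}^{t-1}s_k^\top Ms_k\le\mu^{\mathrm o}\|w\|_t^2+\beta^{\mathrm o}|w_t|^2.\tag{5}$$

The left side of (5) is the quantity that must be bounded to restart the tube [1, Assumption 4]. Summing the matrix inequalities of [1, Theorem 4] gives (5) for the estimators designed there, whose gain $\gamma^{\mathrm o}$ satisfies $\gamma^{\mathrm o}\ge\mu^{\mathrm o}$. We allow any rule for $\underline\theta_t$. Requiring $\mu^{\mathrm o}\le\mu$ loses nothing, since $\underline\theta=0$ achieves $\mu$.

A restart at time $t$ lowers the weight on the signals before $t$ to $\mu^{\mathrm o}$, while later signals keep the weight $\mu$. In the original coordinates, a persistent plan of unit magnitude therefore causes a stationary radius of $\gamma$ far ahead, and of at least $\sqrt{\gamma\mu^{\mathrm o}}$ directly after a restart.

**Lemma 1.** Under Assumptions 1 and 2, there is an $X$ such that $(M,X)$ is a scaling and (2) satisfies, for all $t$,

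$$\tfrac\alpha\gamma|z_t|^2+S_t\le\mu\|w\|_t^2+\beta|d_t|^2\quad\text{for all }p,w,\tag{6a}$$

$$S_t\le\mu^{\mathrm o}\|w\|_t^2\quad\text{for all }w\text{ and }\Delta\in\boldsymbol\Delta.\tag{6b}$$

*Proof.* Let $\ell_{1,i}$ and $\ell_{2,i}$ be the forms of the two scalings. Define $\phi^\top Y^i\phi\triangleq\min_a\ell_{2,i}(\phi,a)\ge0$ and $X^i\triangleq X_1^i+X_2^i+Y^i$. The form of $(M,X)$ is $\ell_{1,i}+(\ell_{2,i}-\phi^\top Y^i\phi)+\phi^{+\top}Y^i\phi^+\ge0$, so $(M,X)$ is a scaling.

In (3b), take $\tilde q=0$ and let each entry of $p$ minimize its copy of $\ell_{2,i}$. Since $z$ depends on neither $p$ nor $\tilde q$,

$$\tfrac\alpha\gamma|z|^2+\psi^\top X\psi\le V(\chi)+\beta|d|^2\quad\text{for all }\chi,d.\tag{7}$$

Summing (3a) and using (7) gives (6a). By (7) with $d=0$, the left side of (5) is at least $S_t$. As $S_t$ does not depend on $w_t$, we may set $w_t=0$, which gives (6b). ∎

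From now on, $S_t$ refers to this scaling.

## III. Tube construction without measurements

The tube (4) is centered at the response to $\Delta=0$, which need not lie in the middle of the possible responses. For one block, correcting this offset lowers the weight on the plan as far as any estimator can.

**Theorem 1.** Let $m=1$, and let Assumptions 1 and 2 hold for $\boldsymbol\Delta_{\rm ti}$ or $\boldsymbol\Delta_{\rm tv}$. Then there is a stable, strictly proper LTI system $F$ of order at most $\dim\chi$ such that, for all $t$, $w$, and $\Delta\in\boldsymbol\Delta$,

$$\tfrac\alpha\gamma\,|z_t-(F\tilde q)_t|^2\le\mu^{\mathrm o}\|\tilde q\|_t^2+\mu\|d\|_t^2+\beta|d_t|^2.\tag{8}$$

The tube (8) is never wider than (4), and the order of $F$ does not exceed that of the estimator in [1, Theorem 5]. Since $F$ uses only the plan, it can be simulated over the prediction horizon. In the original coordinates, the squared radius is at most

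$$\gamma\mu^{\mathrm o}\|\tilde q\|_{\rm peak}^2+\gamma^2\gamma_d^2\quad\text{instead of}\quad\gamma^2\|\tilde q\|_{\rm peak}^2+\gamma^2\gamma_d^2,\tag{9}$$

where $\|\tilde q\|_{\rm peak}=\sup_t|\tilde q_t|$. Restarts do not provide this stationary reduction, because their effect decays along the horizon.

## IV. Trade-off between tube gain and estimator gain

With several blocks, measurements can beat every measurement-free predictor (Example 2). The next theorem limits their advantage.

**Theorem 2.** Let Assumptions 1 and 2 hold, and let $\mu^{\mathrm o}/\mu<\eta\le\frac12$.

(a) For $\boldsymbol\Delta_{\rm tv}$ and any $m$, inequality (3a) holds with right side $4\eta(1-\eta)\mu|\tilde q|^2+\frac98\mu|d|^2$ for some $P'\succeq P$ and some static scaling with weights at least $\lambda_i$. Consequently, for all $t$, $w$, and $\Delta$,

$$\tfrac\alpha\gamma|z_t|^2\le4\eta(1-\eta)\mu\|\tilde q\|_t^2+\tfrac98\mu\|d\|_t^2+\beta|d_t|^2.\tag{10}$$

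(b) For $\boldsymbol\Delta_{\rm ti}$, scalings of any order, and $d=0$, we have $\frac\alpha\gamma|z_t|^2\le4m\,\eta(1-\eta)\mu\|\tilde q\|_t^2$ for all $t$, $\tilde q$, and $\Delta$.

If $\mu^{\mathrm o}<\mu/2$, letting $\eta\downarrow\mu^{\mathrm o}/\mu$ shows that the weight $4\mu^{\mathrm o}$ on the plan is valid without an estimator in case (a), and $4m\mu^{\mathrm o}$ in case (b). Otherwise, (4) already has weight at most $2\mu^{\mathrm o}$. The corresponding factors in the radius are $2$ and $2\sqrt m$. We do not know whether the dependence on $m$ in (b) is necessary.

**Corollary 1.** Consider $\boldsymbol\Delta_{\rm tv}$ and a system (1) without disturbance input. Let $\gamma_\star$ be the infimum of all $\gamma$ that are feasible in Assumption 1. Every design satisfying Assumptions 1 and 2 obeys

$$\mu^{\mathrm o}\ge\tfrac12\Big(\gamma-\sqrt{\gamma^2-\gamma_\star^2}\Big),\qquad\text{and hence}\qquad\sqrt{\gamma\mu^{\mathrm o}}\ge\tfrac12\gamma_\star.\tag{11}$$

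*Proof.* We may assume $\mu^{\mathrm o}<\gamma/2$. Take $\eta\in(\mu^{\mathrm o}/\gamma,\frac12]$. The first claim of Theorem 2(a) is proven from (3a) and (6b) alone, and (3a) remains true when $\mu$ is raised to $\gamma$. Hence (3a) has a solution $(P',M',\mu')$ with $P'\succeq P$, weights at least $\lambda_i$, and $\mu'=4\eta(1-\eta)\gamma$.

For any $\gamma'>\sqrt{\gamma\mu'}$, multiply this solution by $c=\gamma/\gamma'$. Then $\beta'\triangleq\alpha(\gamma'-c\mu')>0$. Choose $\epsilon\in(0,1]$ with $\epsilon c\beta\le\beta'$, and add $\epsilon c$ times (3b) to $(1-\epsilon)c$ times (7). This verifies (3b) for $\gamma'$ and $cP'$ with second multiplier $\epsilon cM_2$. The remainder $cM'-\epsilon cM_2$ is a scaling, so $\gamma'$ is feasible.

Passing to the limits gives $\gamma_\star^2\le4\mu^{\mathrm o}(\gamma-\mu^{\mathrm o})$, which yields (11). ∎

Since $\gamma^{\mathrm o}\ge\mu^{\mathrm o}$, the corollary limits the joint minimization of $\gamma$ and $\gamma^{\mathrm o}$ proposed in [1, Remark 2]. The bound is sharp for every ratio $\mu^{\mathrm o}/\gamma\in(0,\frac12]$ (Example 1). Its tangent at $\gamma=\gamma_\star$ is vertical, which is consistent with the observation in [1] that a small increase of $\gamma$ can allow a large decrease of $\gamma^{\mathrm o}$.

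## V. Exact prediction errors

We now drop the certificate (5) and consider $\boldsymbol\Delta_{\rm tv}$ with $d=0$. Let $r_{\rm nom}$ be the supremum of $|z_k|$ over all $k$, $\Delta$, and $\|\tilde q\|\le1$. This is the exact error gain of the nominal model.

For a finitely supported plan, define

$$r_t(\tilde q)\triangleq\tfrac12\sup|z_k-z_k'|,$$

where the supremum is over all $k$ and all pairs of responses to $\tilde q$ whose signals coincide before time $t$. No predictor that uses only the plan and the signals before $t$ can distinguish such a pair. Its worst-case error is therefore at least $r_t(\tilde q)$. For scalar $z$, predicting the midpoint of the consistent values attains this error. In particular, $r_0$ describes measurement-free prediction.

**Theorem 3.** Consider $\boldsymbol\Delta_{\rm tv}$ and $d=0$, and let Assumption 1 hold.

(a) If $m=1$, then $r_t(\tilde q)=r_0(\tilde q)$ for every $t$ and every finitely supported plan.

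(b) For any $m$, the supremum of $\inf_tr_t(\tilde q)$ over finitely supported plans with $\|\tilde q\|\le1$ is at least $r_{\rm nom}/2$.

Assumption 1 serves here only as a small-gain condition. In the original coordinates, the theorem concerns error envelopes $c\rho^k$. Measurements can reduce the error shortly after they are taken, but for one block they cannot reduce the worst-case constant $c$ for any such plan.

## VI. Implementation and examples

To use Theorem 1, one designs the controller and the estimator as in [1] and keeps only the number $\mu^{\mathrm o}$ from the latter. The proof constructs $F$ from two linear-quadratic value functions and two least-squares problems. In the original coordinates, the constraints are then imposed on the nominal output plus $F\tilde q$. They are tightened by $\sqrt{\frac\gamma\alpha(c_k+\beta\gamma_d^2)}$, where

$$c_{k+1}=\rho^2c_k+\rho^2\big(\mu^{\mathrm o}|\tilde q_k|^2+\mu\gamma_d^2\big),\qquad c_0=0 .$$

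These are second-order cone constraints on the MPC inputs.

The numerical example in [1] has one LTI block, a measured state, and no feedthrough from $p$ to $z$. The gains reported there have ratios $\gamma_i^{\mathrm o}/\gamma_i\approx0.48,\ 0.62,\ 0.62$. By (9), the plan-dependent stationary radii can thus be reduced by about $30\%$, $21\%$, and $21\%$ without running the estimator.

**Remark 1.** Our results compare tube widths. The feedback controller still uses measurements. An estimator can also reduce the disturbance term and move the tube toward the realized trajectory, so we claim no ordering of closed-loop costs.

In the following examples there is no disturbance, $G$ is a constant matrix, $\theta_{t+1}=p_t^1$, and $z=\theta$. The state is measured, and $\underline\theta=\theta$.

Given a solution of (3a) with a scalar $P>0$, every $\gamma^2>\alpha\mu/P$ is feasible. To see this, rescale $(P,M,\mu,\mu^{\mathrm o})$ such that $P>\alpha/\gamma$ and $\mu<\gamma$, and take $M_2$ to be a small multiple of $M$. As $\gamma^2\downarrow\alpha\mu/P$, the rescaled ratio $\mu/\gamma$ tends to one. We report values in this limit.

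For static scalings with $\lambda_i<\mu$, maximizing over $\tilde q$ reduces (3a) to

$$P|p^1|^2+\sum_i\frac{\lambda_i}{1-\lambda_i/\mu}\,|(Gp)^i|^2<\sum_i\lambda_i|p^i|^2\quad\text{for all }p\ne0.\tag{12}$$

Likewise, (5) holds if (12) holds non-strictly with $P=0$, with $\mu^{\mathrm o}$ in place of $\mu$, and with weights $\lambda_i'\in[\lambda_i,\mu^{\mathrm o})$.

**Example 1 (One block).** Let $G=g\in(0,1)$ and $\eta\in(0,\frac12]$. Both conditions hold for

$$\mu=1,\quad\mu^{\mathrm o}=\eta,\quad\lambda'=\lambda=\eta(1-g^2),\quad P=\eta(1-\eta)(1-g^2)^2 .$$

The choice $\Delta=1$ shows $r_{\rm nom}\ge1/(1-g)$, and (6a) gives $\gamma_\star^2\ge\alpha r_{\rm nom}^2$. Hence $\gamma_\star^2/\gamma^2\ge\eta(1-\eta)(1+g)^2$, so the first inequality in (11) becomes tight as $g\to1$.

Next, complete the square:

$$q^2-p^2=\frac{\tilde q^2}{1-g^2}-(1-g^2)\Big(p-\frac{g\tilde q}{1-g^2}\Big)^2 .$$

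Thus $(F\tilde q)_t=g\tilde q_{t-1}/(1-g^2)$ predicts $z_t$ with error at most $\|\tilde q\|_t/(1-g^2)$. This gain is smaller than $r_{\rm nom}$ by a factor of at least $1+g$. Shifting the center can therefore almost halve the best tube around the nominal model, and the constant in Theorem 3(b) is sharp.

**Example 2 (Two blocks).** Let $p^1,p^2$ be scalar and

$$q^1=\tilde q^1+\sqrt{\epsilon(1-\epsilon)}\,p^2,\qquad q^2=\tilde q^2+\big[p^1;\ \sqrt{1-\epsilon}\,p^2\big].$$

Take $\lambda=(1,1-\sigma\epsilon)$ and $\mu=c/\epsilon^2$, with fixed $\sigma\in(0,1)$ and $c>1/(1-\sigma)$. The fractions in (12) equal $\lambda_i+\epsilon^2/c+O(\epsilon^3)$, so (12) splits into

$$P<\sigma\epsilon+O(\epsilon^2),\qquad(\sigma-1+1/c)\,\epsilon^2+O(\epsilon^3)<0 .$$

The second inequality holds for small $\epsilon$. The same calculation with $\sigma'\in(0,\sigma)$ and $c'>1/(1-\sigma')$ verifies (5) for $\mu^{\mathrm o}=c'/\epsilon^2$. Choose $\sigma=1-\eta$, $c$ close to $1/\eta$, $\sigma'$ close to zero, and $c'$ close to one. Up to arbitrarily small relative errors,

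$$\mu^{\mathrm o}/\gamma=\eta,\qquad\gamma\mu^{\mathrm o}/\alpha=\frac1{(1-\eta)\epsilon^3}.$$

Now apply the unit impulse $\tilde q_0=[0;0;1]$, and consider

$$p_0^2=2\sqrt{1-\epsilon}\,/\epsilon^2,\qquad p_0^1=\pm2(1-\epsilon)\epsilon^{-3/2}.$$

For both signs, $|q_0^1|=|p_0^1|$ and $|q_0^2|^2=|p_0^2|^2+1$, so both responses are produced by constant contractions. Every measurement-free predictor therefore errs by at least $2(1-\epsilon)\epsilon^{-3/2}$ at time $1$. In the limit, this exceeds $\sqrt{\gamma\mu^{\mathrm o}/\alpha}$ by the factor $2\sqrt{1-\eta}$.

Hence Theorem 1 fails for two blocks. Moreover, the weight on the plan in (10) cannot be lowered in general, even if the tube center is an arbitrary function of the plan.

**Example 3 (Repeated real parameter).** Let $p=\delta q\in\mathbb R^2$ with $\delta\in[-1,1]$, and let $G$ be the rotation by $90^\circ$. This uncertainty is not a full block, and it satisfies the IQC $s^\top Ms\triangleq-2q^\top Gp=0$. For $\mu=1$ and $P\in(0,1)$, condition (3a) holds, since it reads

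$$-P|\theta|^2-(1-P)|p|^2-|\tilde q+Gp|^2<0 .$$

The left side of (5) vanishes, so $\mu^{\mathrm o}=0$. However, $\delta=0$ and $\delta=1$ give values of $z_1$ that differ by $|\tilde q_0|/\sqrt2$. No finite factor therefore holds for general IQCs.

## A. Appendix

Write $q=Gp+G_ww$ and $\Pi_i(\omega)\triangleq|H_i(e^{\mathrm j\omega})|^2$. Evaluating (3a) on complex sinusoidal steady states gives

$$\sum_i\Pi_i(\omega)\big(|q^i|^2-|p^i|^2\big)<\mu|w|^2\tag{13}$$

for all $\omega$ and all complex amplitudes $(p,w)\ne0$. Taking $w=0$ and $p$ in a single block shows $\Pi_i>0$. For $w=0$, (13) is thus a scaled small-gain condition, and the loop is well-posed and stable for every $\Delta\in\boldsymbol\Delta$. If $m=1$, then $\|G\|_\infty<1$.

We first show that, for one block, (6b) extends to signals $p$ that no admissible uncertainty produces.

**Lemma 2.** Let $q=Gp+G_ww$ with stable $G,G_w$ and $\|G\|_\infty<1$. Let $H$ be a column of stable scalar filters with $\Pi=|H|^2>0$ on the unit circle. Suppose that $\|Hq\|_t^2-\|Hp\|_t^2\le\mu^{\mathrm o}\|w\|_t^2$ for all $t$ and $w$ whenever $p=\Delta q$ with a stable, finite-dimensional LTI contraction $\Delta$. Then this inequality holds for all $p$ and $w$.

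*Proof.* We claim that all complex amplitudes at a frequency $\omega\in(0,\pi)$ satisfy

$$|q|^2-|p|^2\le\mu^{\mathrm o}|w|^2/\Pi(\omega).\tag{14}$$

This is trivial unless $|p|<|q|$. In that case, we use the construction from the necessity proof of the small-gain theorem [19]. Every complex number is a real multiple of the value at $e^{\mathrm j\omega}$ of a stable real all-pass filter of order at most one. Interpolating the entries of $p$ and $q^*$ in this way gives a stable $\Delta$ with $\Delta(e^{\mathrm j\omega})=pq^*/|q|^2$ and $\|\Delta\|_\infty=|p|/|q|$.

The resulting loop is stable, and its steady-state response to $\operatorname{Re}(we^{\mathrm j\omega k})$ has amplitudes $p$ and $q$. Dividing the hypothesis by $t$ and letting $t\to\infty$ gives (14). Negative frequencies follow by conjugation.

Now take arbitrary signals $p,w$. By causality, we may truncate $w$ at $t$. For each entry $h$ of $H$, let $p^h$ be $hp$ truncated at $t$, and let $q^h\triangleq Gp^h+G_whw$. Scalar filters commute with $G$ and $G_w$, so $q^h=hq$ before time $t$. With $\hat w$ the Fourier transform of $w$, Parseval's identity and (14) give

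$$\|hq\|_t^2-\|hp\|_t^2\le\|q^h\|^2-\|p^h\|^2\le\frac{\mu^{\mathrm o}}{2\pi}\int_{-\pi}^{\pi}\frac{|h|^2}{\Pi}\,|\hat w|^2\,d\omega .$$

Summing over $h$ proves the claim. ∎

*Proof of Theorem 1.* Let $v\triangleq[p;d]$, and write the system with its filter as

$$\chi^+=\mathcal A\chi+\mathcal Bv+\mathcal E\tilde q,\qquad z=\mathcal C\chi+D^{zd}d .$$

By (2), there is a quadratic form $n$ such that

$$N_t\triangleq\mu^{\mathrm o}\|\tilde q\|_t^2+\mu\|d\|_t^2-S_t=\sum_{k=0}^{t-1}n(\chi_k,v_k,\tilde q_k).$$

Lemma 2, (6b), and $\mu\ge\mu^{\mathrm o}$ give $N_t\ge0$ for all inputs.

*Step 1: Required supplies.* Let $\mathcal R$ be the subspace reachable from zero with $(v,\tilde q)$, and let $\mathcal R_0\subseteq\mathcal R$ be the subspace reachable with $\tilde q=0$. For $\chi\in\mathcal R$, let $U(\chi)$ be the infimum of $N_t$ over all $t$ and all inputs with $\chi_t=\chi$. Define $U_0$ on $\mathcal R_0$ in the same way with $\tilde q=0$.

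Prepending zero inputs changes neither $N_t$ nor the final state. The inputs of all lengths thus form a vector space on which $N$ is a positive semidefinite quadratic form. As squared quotient seminorms, $U$ and $U_0$ are positive semidefinite quadratic forms as well.

By definition, $Z\triangleq U_0-U\ge0$ on $\mathcal R_0$. For $\chi\in\mathcal R$ and $e\in\mathcal R_0$, we have

$$U(\mathcal A\chi+\mathcal Bv+\mathcal E\tilde q)\le U(\chi)+n(\chi,v,\tilde q),\tag{15a}$$

$$U_0(\mathcal Ae+\mathcal Bv)\le U_0(e)+n(e,v,0),\tag{15b}$$

$$\tfrac\alpha\gamma|\mathcal Ce+D^{zd}d|^2\le U_0(e)+\beta|d|^2.\tag{15c}$$

The first two follow by appending one step to an input. The third follows from (6a) with $\tilde q=0$.

*Step 2: State equation.* A positive semidefinite quadratic form $R(a;b)$ has a minimizer $a^c$ over $a$ that depends linearly on $b$, and

$$R(a;b)=R(a-a^c;0)+R(a^c;b)\ge R(a-a^c;0).\tag{16}$$

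For $\zeta\in\mathcal R$, $e\in\mathcal R_0$, and $\chi=\zeta+e$, define

$$R(e,v;\zeta,\tilde q)\triangleq Z(e)+U(\chi)+n(\chi,v,\tilde q)-U(\chi^+).$$

This form is positive semidefinite by (15a), and $R(e,v;0,0)\ge Z(\mathcal Ae+\mathcal Bv)$ by (15b). Let $(e^c,v^c)$ be its minimizer, linear in $(\zeta,\tilde q)$. Define the state of $F$ by

$$\zeta^+=\mathcal A(\zeta+e^c)+\mathcal Bv^c+\mathcal E\tilde q\in\mathcal R,\qquad\zeta_0=0 .$$

The error $e=\chi-\zeta$ obeys $e^+=\mathcal A(e-e^c)+\mathcal B(v-v^c)$ and stays in $\mathcal R_0$. By (16), $Z(e^+)\le R(e,v;\zeta,\tilde q)$. In terms of $W(e;\zeta)\triangleq Z(e)+U(\zeta+e)$, this says

$$W(e^+;\zeta^+)\le W(e;\zeta)+n(\chi,v,\tilde q).$$

Hence $W(e_t;\zeta_t)\le N_t$ for all $t$.

*Step 3: Output equation.* The form $W$ is positive semidefinite, and $W(\cdot\,;0)=U_0$. Let $e^\circ(\zeta)$ be its linear minimizer over $e\in\mathcal R_0$, and set $(F\tilde q)_t\triangleq\mathcal C(\zeta_t+e^\circ(\zeta_t))$. By (15c) and (16),

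$$\tfrac\alpha\gamma|z_t-(F\tilde q)_t|^2-\beta|d_t|^2\le U_0\big(e_t-e^\circ(\zeta_t)\big)\le W(e_t;\zeta_t)\le N_t .$$

Since $S_t\ge0$ for $\Delta\in\boldsymbol\Delta$, this gives (8).

For $\Delta=0$ and $d=0$, (8) bounds $|(F\tilde q)_t|$ by a constant times $\|\tilde q\|_t$. The impulse response of $F$ is therefore square summable, so a minimal realization is stable. ∎

For time-varying blocks, define the *stored energy* $E_t^i(w,p)\triangleq\|q^i\|_t^2-\|p^i\|_t^2$. For finitely supported $(w,p)$, its limit is denoted by $E^i_\infty$. When $d=0$, we write $\tilde q$ in place of $w$. We call $(w,p)$ *admissible* if $E_t^i\ge0$ for all $i$ and $t$. Truncating $p$ preserves admissibility.

By the time-varying extension theorem of [20], a causal linear contraction maps $q^i$ to $p^i$ on a finite horizon if and only if $\|p^i\|_t\le\|q^i\|_t$ for all $t$ up to that horizon. On every finite horizon, the admissible pairs are therefore exactly the trajectories generated by $\boldsymbol\Delta_{\rm tv}$.

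**Lemma 3.**

(a) Let $(w^{(l)},p^{(l)})$, $l=1,\dots,L$, be finitely supported, with $\bar E^i\triangleq\sum_lE^i_\infty(w^{(l)},p^{(l)})\ge0$ for all $i$. For every $\epsilon>0$, there is a finitely supported admissible pair with $\|w\|^2\le\sum_l\|w^{(l)}\|^2+\epsilon$ and $E_\infty^i>\bar E^i$ for all $i$. It has $d=0$ if the given pairs do.

(b) Let $(\tilde q,p^c)$ be finitely supported and admissible. Let $p^r$ be finitely supported, with $\sup_k\big(-E_k^i(0,p^r)\big)<E_\infty^i(\tilde q,p^c)$ for all $i$. Let $z^r$ be the output of (1) for the input $p^r$. Then $r_t(\tilde q)\ge|z_j^r|$ for all $t$ and $j$.

*Proof.* (a) Begin with an impulse in the plan that has energy $\epsilon/m$ in each block. It does not excite $\theta$. Then run $\nu$ rounds, each consisting of the $L$ given pairs, scaled by $\nu^{-1/2}$ and placed in consecutive slots of length $T$.

Fix $\nu$ such that $\nu^{-1}\sum_l\|p^{(l)}\|^2<\epsilon/m$. Since $A$ is stable, the part of each response that extends beyond its own slot tends to zero in $\ell_2$ as $T\to\infty$. Uniformly during round $j+1$, the stored energy of block $i$ is thus at least

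$$\frac\epsilon m+\frac j\nu\,\bar E^i-\frac1\nu\sum_l\|p^{(l)}\|^2-o(1).$$

This is positive for large $T$. After the last round, the stored energy cannot decrease, and $E_\infty^i\to\bar E^i+\epsilon/m$.

(b) Add $\pm p^r$, delayed by $t$, to $p^c$, where $t$ lies beyond the support of $p^c$. For $k>t$, the stored energy is $E_k^i(\tilde q,p^c)+E^i_{k-t}(0,p^r)$ plus a cross term. The cross term is bounded by $2\|Gp^r\|$ times the norm of the tail of $\tilde q+Gp^c$ from time $t$ on, so it vanishes as $t\to\infty$.

Both signs are therefore admissible for large $t$. The two responses coincide before $t$, and their outputs at $t+j$ differ by $2z_j^r$. Since $r_t$ is nonincreasing in $t$, the claim holds for all $t$. ∎

*Proof of Theorem 2.* Let $\tau\triangleq1-2\eta\ge0$. We use the relations

$$2\eta+2\tau=1+\tau,\qquad4\eta^2+4\tau\eta=4\eta(1-\eta),\qquad1+\tau\eta\le\tfrac98 .$$

By the first, every convex function $f$ satisfies

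$$f(2\eta)+\tau f(2)\ge(1+\tau)f(1).\tag{17}$$

(a) *Step 1: A second dissipation inequality.* Consider the convex cone of all finite sums of vectors

$$\Big(\sum_i\lambda_iE_\infty^i-\mu^{\mathrm o}\|w\|^2,\ E_\infty^1,\dots,E_\infty^m\Big)$$

with finitely supported $(w,p)$. It does not meet the open positive orthant, since otherwise Lemma 3(a) would give a trajectory that violates (6b). By separation, a nonzero vector $(\xi_0,\dots,\xi_m)\ge0$ has nonpositive inner product with the whole cone. An impulse in the plan makes all $E_\infty^i$ positive, so $\xi_0>0$. Thus

$$\sum_i(\lambda_i+\xi_i/\xi_0)E_\infty^i\le\mu^{\mathrm o}\|w\|^2$$

for all finitely supported signals. By density and Parseval's identity, the corresponding inequality holds at every frequency. Adding $\eta-\mu^{\mathrm o}/\mu>0$ times (13) gives a strict frequency-domain inequality with weights $\lambda_i'\ge\lambda_i$ and right side $\eta\mu|w|^2$.

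Since $A$ has no eigenvalue on the unit circle, the strict Kalman–Yakubovich–Popov lemma [21] turns this into a quadratic form $V_2$ with

$$V_2(\theta^+)-V_2(\theta)+\sum_i\lambda_i'\big(|q^i|^2-|p^i|^2\big)\le\eta\mu|w|^2\tag{18}$$

for all $\theta,p,w$. Setting $p=0$ and $w=0$ and using stability of $A$ shows $V_2\ge0$.

*Step 2: Combination.* Fix $(\theta,p,\tilde q,d)\ne0$ and let $a\triangleq q-\tilde q$. Neither $a$ nor $\theta^+$ depends on the plan. Define $u^i\triangleq|\tilde q^i|\,a^i/|a^i|$, or $u^i\triangleq\tilde q^i$ if $a^i=0$, so that $|u|=|\tilde q|$. For $b\ge0$, let

$$f_i(b)\triangleq|bu^i+a^i|^2-|p^i|^2=\big(b|\tilde q^i|+|a^i|\big)^2-|p^i|^2 .$$

This function is convex and nondecreasing, and $f_i(1)\ge|q^i|^2-|p^i|^2$. By (17) and $\lambda_i'\ge\lambda_i$,

$$\lambda_if_i(2\eta)+\tau\lambda_i'f_i(2)\ge(\lambda_i+\tau\lambda_i')f_i(1).$$

Now add (3a), evaluated at the plan $2\eta u$, to $\tau$ times (18), evaluated at the plan $2u$. With $V'\triangleq V+\tau V_2\ge V$, we obtain

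$$V'(\theta^+)-V'(\theta)+\sum_i(\lambda_i+\tau\lambda_i')\big(|q^i|^2-|p^i|^2\big)<4\eta(1-\eta)\mu|\tilde q|^2+\tfrac98\mu|d|^2 .$$

This is the first claim. Summing it and using the IQC and (7) gives (10).

(b) Fix $\Delta$, and suppose first that the plan acts only on block $i$. Close the loops of all other blocks. Then $q^i=\tilde q^i+G_ip^i$ with a stable $G_i$, and $z$ depends only on $p^i$.

The other blocks contribute nonnegative terms to (13) and (2). Hence $\|G_i\|_\infty<1$, and (6a) and (6b) hold for the reduced system with $S_t$ replaced by its $i$-th summand $S_t^i$. By Lemma 2, $S_t^i\le\eta\mu\|\tilde q^i\|_t^2$ for all $\tilde q^i$ and $p^i$.

For an actual trajectory, let $f(b)$ be the value of $S_t^i$ at $(b\tilde q^i,p^i)$. Then $f$ is convex and $f(1)\ge0$. Apply (6a) at $b=2\eta$ and the preceding bound at $b=2$. With (17),

$$\tfrac\alpha\gamma|z_t|^2\le\tfrac\alpha\gamma|z_t|^2+f(2\eta)+\tau f(2)\le4\eta(1-\eta)\mu\|\tilde q^i\|_t^2 .$$

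For a general plan, the claim follows from linearity of the closed loop and $\sum_i\|\tilde q^i\|_t\le\sqrt m\,\|\tilde q\|_t$. ∎

*Proof of Theorem 3.* (a) Clearly $r_t\le r_0$. Let $p,p'$ be admissible for $\tilde q$, with $z_j\ne z_j'$. Truncate both at $j$, which leaves these outputs unchanged. Set $p^c\triangleq(p+p')/2$ and $p^r\triangleq(p-p')/2$. The parallelogram law and $\|G\|_\infty<1$ give

$$E_k(\tilde q,p^c)\ge-E_k(0,p^r)\ge0\quad\text{for all }k .$$

In particular, $p^c$ is admissible. The middle term attains its maximum $D>0$ at some $k^\star\le j$. Truncating $p^c$ at $k^\star$ gives an admissible pair with $E_\infty\ge D$.

Lemma 3(b) now applies to $\sigma p^r$ for every $\sigma\in(0,1)$ and gives $r_t(\tilde q)\ge\sigma|z_j-z_j'|/2$. Taking suprema proves (a).

(b) Take an admissible $(\tilde q,p)$ with $\|\tilde q\|\le1$ and a time $j$, and truncate both signals at $j$. Let $a\triangleq Gp$ and

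$$D_i\triangleq2\|a^i\|_j\|\tilde q^i\|+\|\tilde q^i\|^2 .$$

From $\|p^i\|_k\le\|a^i\|_k+\|\tilde q^i\|$, we get $-E_k^i(0,p)\le D_i$ for $k\le j$, and hence for all $k$.

Let $u^i$ have norm $\|\tilde q^i\|$ and the direction of $a^i$ truncated at $j$. If that truncation vanishes, let $u^i=\tilde q^i$. Then

$$E_\infty^i(u,p/2)\ge\big(\|\tilde q^i\|+\tfrac12\|a^i\|_j\big)^2-\tfrac14\|p^i\|^2\ge\tfrac12D_i-\tfrac14D_i=\tfrac14D_i .$$

Lemma 3(a) gives a finitely supported admissible pair $(\tilde q',p^c)$ with $\|\tilde q'\|^2\le1+\epsilon$ and $E_\infty^i>D_i/4$ for all $i$. Lemma 3(b) with $p^r=p/2$ then yields $r_t(\tilde q')\ge|z_j|/2$ for all $t$.

Finally, $r_t$ is positively homogeneous. Normalizing $\tilde q'$, letting $\epsilon\to0$, and taking the supremum over $(\tilde q,p,j)$ proves (b). ∎
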